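# How Many Weighted Majority Votes Does It Take to Be Nearly Optimal Under Log Loss?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Weighted majority vote (WMV) is a standard way to combine noisy labeling functions (LFs). Under log loss, its optimal weights depend on the joint distribution of the votes as well as on the LF accuracies. We fix the accuracies and ask how many weight vectors a list must contain so that every problem has one with excess loss at most $\epsilon$. The logarithm of this number is the information that a weighting strategy needs about the votes. We show that the answer is all or nothing. There is a threshold $H_0$, equal for balanced classes to the log loss of following the best LF, at which one vector suffices. For every fixed tolerance below $H_0$, with $p$ better-than-chance LFs and $k$ classes, $(1+o(1))\,p^2\log_2\min\{k,3\}$ bits are necessary and sufficient. The lower bound persists if the strategy is told the exact joint law of the label and every $o(p)$ votes. In the worst case, improving on $H_0$ by any constant costs as much, to leading order, as being nearly optimal.

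## 1 INTRODUCTION

Weak supervision and crowdsourcing replace expert labels with the votes of many cheap labeling functions (LFs). These votes are often combined by weighted majority vote (WMV). Strategies for choosing the weights differ in how much they need to know. The One-Coin Dawid-Skene (OCDS) strategy uses only the LF accuracies and class frequencies. The Balsubramani-Freund (BF) strategy also uses the whole distribution of the votes.

An and Dasgupta [2026] compare these extremes under log loss. They fix the accuracies and class frequencies, and consider the polytope $T$ of compatible vote distributions. BF is optimal on all of $T$. Under mild conditions, any single nonzero weight vector is optimal only on a measure zero subset.

This suggests a covering question: how many weight vectors are needed before every point of $T$ has one that is nearly optimal? A strategy that reads $B$ bits about the votes has at most $2^B$ possible outputs. Conversely, a list of $2^B$ vectors can be indexed by $B$ bits. The covering number therefore measures what a strategy must know beyond the accuracies.

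One might expect a gradual tradeoff, in which pairwise agreement rates remove some of the excess loss and higher order statistics remove more. In the worst case there is no such tradeoff. Take two balanced classes and a best LF of accuracy $0.8$. Following that LF guarantees excess loss below $0.501$ with no information about the votes. Guaranteeing $0.49$ takes $(1-o(1))p^2$ bits, and $(1+o(1))p^2$ bits already guarantee $0.001$.

We prove the following.

1. A threshold $H_0$ at which one weight vector suffices, and below which the number needed jumps.
2. A list of $\min\{k,3\}^{(1+o(1))p^2}$ weight vectors that contains a nearly optimal one for every problem.
3. A matching lower bound for every fixed tolerance below $H_0$ and every choice of accuracies bounded away from chance and from 1.
4. The same lower bound for strategies that know all statistics of order $o(p)$ exactly, including those involving the label.

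## 2 RELATED WORK

The adversarial approach to combining votes is due to Balsubramani and Freund [2015]. An and Dasgupta [2024] analyze it under log loss and relate it to logistic regression. When the votes are unknown, Mazzetto et al. [2021] show under mild conditions that following the best LF is minimax for 0-1 loss. Our Proposition 4.1 is a log loss counterpart, and is an instance of maximum entropy duality [Grünwald and Dawid, 2004, Farnia and Tse, 2016]. Minimax loss alone does not give a lower bound on excess loss, since on the least favorable problem no weights do well.

The order $p^2$ is familiar from threshold logic. Zuev [1989] shows that there are $2^{(1+o(1))p^2}$ Boolean threshold functions. This counts distinct functions and does not say how many are needed to approximate them. The closest work to ours concerns the representation dimension of Beimel et al. [2010]. This is the logarithm of the size of the smallest list that approximates every concept in a class under every distribution. Feldman and Xiao [2015], using bounds of Maass and Turán [1994], show that it is $\Theta(p^2)$ for Boolean halfspaces under 0-1 loss. Their lists may contain arbitrary classifiers, while ours contain weight vectors. In our setting we find the leading constant for every $k$ and the exact tolerance at which the cost appears. We also hold the accuracies and all low order statistics fixed. Dexter et al. [2024] study a different quantity, the space needed to approximate the logistic loss at arbitrary query weights.

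Our construction borrows several ideas. Rare examples make proper logistic regression hard in [Hazan et al., 2014]. Decision lists force large weights in [Beigel, 1994]. Modular equations are encoded in halfspaces by Goldmann et al. [1992] and, with random coefficients, by Sherstov [2013]. Low order Fourier coefficients are corrected by mixing in [Alon et al., 2003].

## 3 PRELIMINARIES

There are $p\ge2$ LFs and $k\ge2$ classes. A *pattern* $x\in[k]^p$ lists the votes, and a *problem* $\eta$ is a joint law of a pattern $X$ and a label $Y$. Let $P$ be the set of problems with accuracies $\Pr(X_j=Y)=b_j$ and class frequencies $\Pr(Y=\ell)=w_\ell$. Their pattern distributions form the polytope $T$. Throughout, for a fixed $\kappa>0$, we assume

$$1/k+\kappa\le b_j\le1-\kappa\quad\text{and}\quad w_\ell\ge\kappa\qquad\text{for all }j,\ell.\tag{1}$$

Some such assumption is needed. If every $b_j$ and $w_\ell$ equals $1/k$, then zero weights are optimal on all of $P$.

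Weights $\theta\in\mathbb R^{p+k}$ give class $\ell$ the score

$$s^\theta_\ell(x)=\theta_{p+\ell}+\sum_{j:\,x_j=\ell}\theta_j .$$

WMV assigns that class probability $\exp(s^\theta_\ell(x))/Z^\theta(x)$, where $Z^\theta(x)=\sum_\ell\exp(s_\ell^\theta(x))$. Its log loss is $L(\theta,\eta)=\mathbb E_\eta[\log Z^\theta(X)-s_Y^\theta(X)]$. For $\eta\in P$,

$$L(\theta,\eta)=\mathbb E_\eta\log Z^\theta(X)-\theta^\top(b;w).\tag{2}$$

Write $L^*(\eta)=\inf_\theta L(\theta,\eta)$. The *excess loss* $L(\theta,\eta)-L^*(\eta)$ is what An and Dasgupta [2026] call avoidable loss. By Equation 2, it depends on $\eta\in P$ only through its point in $T$.

**Definition 3.1.** $N(\epsilon)$ is the smallest size of a set $\Theta\subset\mathbb R^{p+k}$ such that every $\eta\in P$ has some $\theta\in\Theta$ with excess loss at most $\epsilon$. The set may depend on $b,w$.

We write $q=\min\{k,3\}$ and use $h$ for binary entropy. Logarithms are natural unless a base is shown.

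## 4 WHEN IS ONE WEIGHT VECTOR ENOUGH?

Let $b_{\max}$ and $b_{\min}$ be the extreme accuracies. For $[k]$-valued random variables $Y,U,V$, define

$$H_0=\max\{H(Y\mid U,V):\ Y\sim w,\ \Pr(U=Y)=b_{\max},\ \Pr(V=Y)=b_{\min}\}.\tag{3}$$

This is a concave maximization in $k^3$ variables, whatever the value of $p$.

**Proposition 4.1.** *There is a vector $\theta^0$, with at most two nonzero LF weights, such that $L(\theta^0,\eta)\le H_0$ for all $\eta\in P$. Hence $N(\epsilon)=1$ for $\epsilon\ge H_0$. If $w$ is uniform, then*

$$H_0=h(b_{\max})+(1-b_{\max})\log(k-1),$$

*and $\theta^0$ may be taken to give the best LF its OCDS weight $\log\frac{(k-1)b_{\max}}{1-b_{\max}}$ and to be zero elsewhere.*

This bound on the excess loss uses only that $L^*\ge0$, and $\theta^0$ ignores almost every LF. It nevertheless turns out to be the right threshold.

## 5 HOW MANY WEIGHT VECTORS ARE SUFFICIENT?

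**Theorem 5.1.** *For every $\epsilon\in(0,1]$,*

$$\log N(\epsilon)\le p^2\log q+O_k\big(p\log(p/\epsilon)\big).$$

*The list achieving this does not depend on $b,w$.*

The loss depends on $\theta$ only through differences between two class scores. Each LF enters such a difference with coefficient $1$, $-1$ or $0$, and $0$ cannot occur when $k=2$. This is why the answer involves $\min\{k,3\}$ although there are $k^p$ patterns. The proof first bounds the score differences. It then rounds them on a geometric grid and counts the cells of the resulting hyperplane arrangement.

## 6 HOW MANY WEIGHT VECTORS ARE NECESSARY?

Our main result gives a large family of problems. On each one WMV can be almost perfect, yet no weight vector noticeably improves on $H_0$ for two of them.

**Theorem 6.1.** *Fix $k$, $\kappa$ and $\gamma\in(0,1)$. There are $c>0$ and $p_0$ such that, for every $p\ge p_0$ and every $b,w$ satisfying (1), there is a family $(\eta_\omega)_{\omega\in\Omega}$ in $P$ with these properties.*

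1. *$\log|\Omega|\ge(1-\gamma)p^2\log q$.*
2. *$L^*(\eta_\omega)\le e^{-cp}$ for every $\omega$.*
3. *Each $\theta\in\mathbb R^{p+k}$ satisfies $L(\theta,\eta_\omega)\le H_0-\gamma$ for at most one $\omega$.*
4. *The joint law of the label and any set of at most $cp$ votes does not depend on $\omega$.*

Each problem is a mixture built in four steps.

- Most of the mass lies on a *relay*. Here the votes determine the label, but any weights that improve on $H_0$ must be exponentially large on one designated pair of LFs.
- A tiny mass lies on a *lock*. These are patterns with random labels on which a secret vector $\omega$ produces a tie. Large weights incur a huge loss on them unless they point almost exactly along $\omega$.
- A *mask* cancels the effect of the lock on low order statistics.
- A final component restores the accuracies and class frequencies exactly.

Combining the three results gives the all or nothing law.

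**Corollary 6.2.** *Fix $k$, $\kappa$ and $\gamma_0>0$, and let $p\to\infty$ with $b,w$ satisfying (1). Then*

$$\log_2N(\epsilon)=\begin{cases}0&\text{if }\epsilon\ge H_0,\\(1+o(1))\,p^2\log_2\min\{k,3\}&\text{if }e^{-o(p)}\le\epsilon\le H_0-\gamma_0.\end{cases}$$

*Proof.* Only the lower bound remains. Apply Theorem 6.1 with any $\gamma<\min\{\gamma_0,1\}$. For large $p$, excess loss at most $\epsilon$ on $\eta_\omega$ implies loss at most $H_0-\gamma_0+e^{-cp}\le H_0-\gamma$. Each member of the list therefore serves at most one $\omega$, so $N(\epsilon)\ge|\Omega|$. Now let $\gamma\to0$. □

Property 4 lets us give the strategy a great deal of information for free.

**Corollary 6.3.** *In the setting of Theorem 6.1, let $\gamma\le1/2$. Consider a possibly randomized weighting strategy that receives $b,w$ and the exact joint law of the label with every set of at most $cp$ votes. It also receives $\lfloor(1-2\gamma)p^2\log_2q\rfloor$ further bits, computed from the problem in any way. There is a problem in $P$ with $L^*\le e^{-cp}$ on which its loss exceeds $H_0-\gamma$ with probability at least $1-q^{-\gamma p^2}$.*

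*Proof.* Fix all random choices. By property 4, the strategy has at most $q^{(1-2\gamma)p^2}$ outputs over the whole family. By properties 1 and 3, it has loss at most $H_0-\gamma$ on at most a $q^{-\gamma p^2}$ fraction of $\Omega$. Averaging over the random choices gives the claim. □

This covers every rule that computes $\theta$ from accuracies, confusion matrices, or agreement rates of pairs and triples. The best worst-case excess loss among such rules is $H_0-o(1)$, which $\theta^0$ already attains up to $o(1)$.

## 7 DOES MATCHING THE ACCURACIES COST AS MUCH?

For computational purposes, An and Dasgupta [2026] use a different notion of closeness. They call weights *$\epsilon$-optimal* if the accuracies and class frequencies induced by the WMV prediction are within $\epsilon$ of $(b;w)$ in every coordinate. By Equation 2, this says that $\|\nabla_\theta L(\theta,\eta)\|_\infty\le\epsilon$. The standard boosting argument (e.g. [Kim et al., 2019]) shows that this notion is far cheaper.

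**Proposition 7.1.** *A list of at most $(2p+2k+1)^{(\log k)/(2\epsilon^2)}$ weight vectors contains an $\epsilon$-optimal one for every problem.*

*Proof.* The second derivative of $L$ along any coordinate is an average of variances of $\{0,1\}$-valued variables, so it is at most $1/4$. Start at $\theta=0$, where $L=\log k$. While some partial derivative exceeds $\epsilon$ in absolute value, move that coordinate downhill by $4\epsilon$. Each step lowers $L$ by more than $2\epsilon^2$, so there are at most $(\log k)/(2\epsilon^2)$ steps. At each step we either stop or make one of $2(p+k)$ moves. □

For fixed $\epsilon<H_0$, matching the accuracies thus takes $O(\log p)$ bits, while matching the optimal loss takes order $p^2$.

## 8 CONCLUSION AND LIMITATIONS

We have determined, to leading order, how much a weighting strategy must know about the votes to guarantee a given excess log loss. It needs nothing at tolerance $H_0$, and $p^2\log_2\min\{k,3\}$ bits at any fixed smaller tolerance.

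The result is worst case and asymptotic, and our $p_0$ is very large. We do not give an efficient way to search the list in Theorem 5.1. The lower bound uses the unboundedness of log loss, since the hard problems differ only in an exponentially small part of their mass. It does not apply to clipped predictions or to predictors outside the WMV family, which can behave very differently [Foster et al., 2018]. We leave open the leading constant for those predictors, and the behavior of $N(\epsilon)$ when $H_0-\epsilon$ tends to zero with $p$.

# Appendix

## A APPENDIX OVERVIEW

1. Section B proves Proposition 4.1.
2. Section C proves Theorem 5.1.
3. Section D constructs the secret vectors used in the lock.
4. Section E proves Theorem 6.1.

Auxiliary symbols are local to their section.

## B A SINGLE WEIGHT VECTOR

*Proof of Proposition 4.1.* Keep only two LFs, with accuracies $b_{\max}$ and $b_{\min}$. For a joint law $z$ of $(U,V,Y)$, let $m(z)\in[0,1]^2\times\Delta_k$ list the two accuracies and the class frequencies. Let $\Psi(m)$ be the largest value of $H_z(Y\mid U,V)$ subject to $m(z)=m$. Conditional entropy is concave in $z$, so $\Psi$ is concave.

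By (1), the point $m_0=(b_{\max},b_{\min};w)$ is in the relative interior of the domain. Thus $\Psi$ has a supergradient $-\theta$ there, and every $z$ satisfies

$$H_z(Y\mid U,V)+\theta^\top m(z)\le H_0+\theta^\top m_0 .$$

Take $z$ concentrated on one pattern $x$, with the label drawn from the WMV prediction of $\theta$. The left side is then $\log Z^\theta(x)$. Extend $\theta$ by zeros to get $\theta^0$. Equation 2 gives $L(\theta^0,\eta)\le H_0$ for every $\eta\in P$.

Now let $w$ be uniform. The OCDS weight on the best LF alone puts probability $b_{\max}$ on that LF's vote and splits the rest evenly. Its loss is $h(b_{\max})+(1-b_{\max})\log(k-1)$ whenever that LF has accuracy $b_{\max}$. By Gibbs' inequality this bounds $H_0$ from above. For equality, let the errors of $U$ be uniform over the wrong classes, with error rate independent of $Y$. Let $V$ copy $U$ with probability $(b_{\min}-1/k)/(b_{\max}-1/k)$ and be an independent uniform class otherwise. □

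## C A UNIVERSAL LIST OF WEIGHT VECTORS

*Proof of Theorem 5.1.* Put $m=p+k$ and $B=\log(4k/\epsilon)>2$. For $\ell\ne y$, the margin $s^\theta_y(x)-s_\ell^\theta(x)$ equals $\theta^\top v_{xy\ell}$ for a vector $v_{xy\ell}\in\{-1,0,1\}^m$. The set $\mathcal V$ of these vectors has size at most $k^2q^p$. The loss at $(x,y)$ is

$$\log\Big(1+\sum_{\ell\ne y}\exp(-\theta^\top v_{xy\ell})\Big).\tag{4}$$

**Bounding the margins.** This step is an error bound in the style of Hoffman [1952]. Given $\theta$, let $\theta'$ be the point of least Euclidean norm satisfying

$$\theta'^\top v\ge\min\{\theta^\top v,B\}\qquad\text{for all }v\in\mathcal V.$$

By (4), replacing $\theta$ with $\theta'$ raises the loss at each $(x,y)$ by at most $ke^{-B}=\epsilon/4$.

Suppose $\theta'\ne0$. By the KKT conditions and Carathéodory's theorem, $\theta'=W\mu$, where $\mu\ge0$ and the columns of $W$ are linearly independent vectors of tight constraints. The integer $\det(W^\top W)$ is at least 1, and every singular value of $W$ is at most $m$. The smallest singular value is therefore at least $m^{1-m}$. Tight constraints have $\theta'^\top v\le B$, so

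$$\|\theta'\|_2^2=\theta'^\top W\mu\le B\|\mu\|_1\le B\sqrt m\,m^{m-1}\|\theta'\|_2 .$$

Hence every margin of $\theta'$ lies in $[-R,R]$, where $R=Bm^m$. This also holds when $\theta'=0$.

**Building the list.** Let $\delta=\epsilon/(4(2+2B+\log k))$. Cut $[-R,R]$ at the points $\pm((1+\delta)^i-1)$ for $i\ge0$. There are $O(\delta^{-1}\log R)$ cut points. Two numbers $z,z'$ in the same piece satisfy $|z-z'|\le\delta(1+|z|)$.

Among weight vectors with all margins in $[-R,R]$, call two equivalent if each margin falls in the same piece for both. A class is determined by membership in $n=O(k^2q^p\delta^{-1}\log R)$ halfspaces of $\mathbb R^m$. There are thus at most $\sum_{i\le m}\binom ni\le(n+1)^m$ classes. Let $\Theta$ contain one vector from each. Then

$$\log|\Theta|\le m\log(n+1)=p^2\log q+O_k(p\log(p/\epsilon)).$$

**Comparing losses.** Given $\eta$, choose $\theta$ with excess loss at most $\epsilon/4$. Form $\theta'$ as above, so that $L(\theta',\eta)\le L^*(\eta)+\epsilon/2\le\log k+1$. Let $\theta''\in\Theta$ be equivalent to $\theta'$.

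Fix $(x,y)$ and let $\Lambda$ be the loss of $\theta'$ there. By (4), each margin $z$ of $\theta'$ at $(x,y)$ is at least $-\Lambda$. If $z\le2B$, the corresponding margin of $\theta''$ is at least $z-\delta(1+\Lambda+2B)$. If $z>2B$, it is at least $(1-\delta)z-\delta\ge B$. The loss of $\theta''$ at $(x,y)$ is therefore at most $\Lambda+\delta(1+\Lambda+2B)+\epsilon/4$. Taking expectations,

$$L(\theta'',\eta)\le L(\theta',\eta)+\epsilon/2\le L^*(\eta)+\epsilon.\qquad\square$$

## D MANY DIRECTIONS ARE DETERMINED BY THEIR TIES

Let $\Gamma=\{0,2\}$ if $k=2$, and $\Gamma=\{0,1,2\}$ otherwise. Thus $|\Gamma|=q$.

**Lemma D.1.** *Let $D$ be an index set of sufficiently large size $n$, with two distinguished elements $0$ and $1$. Let $t$ be an integer with $1\le t\le2^{n/2}$. There are a set $\Omega\subset\mathbb R^D$, a linear functional $\psi$ on $\mathbb R^D$, and distributions $(\nu_\omega)_{\omega\in\Omega}$ on $\Gamma^D$ with these properties.*

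1. *$\log|\Omega|\ge n^2\log q-n\log t-O(n\log n)$, and distinct members of $\Omega$ are more than $2t$ apart in $\|\cdot\|_\infty$.*
2. *Every $\omega\in\Omega$ has $\omega_1=t$, $\omega_0=-t$, and $\omega^\top u=0$ for all $u$ in the support of $\nu_\omega$.*
3. *For all $\omega\in\Omega$, $v\in\mathbb R^D$ and $a\in\mathbb R$,*

$$\|v-\psi(v)\omega\|_\infty\le n^2\,\mathbb E_{u\sim\nu_\omega}|a+v^\top u|.$$

*Proof.* Put $m=\lceil\log_2(2n+1)\rceil$ and $n'=n-1-3m$. Name the coordinates $0,1,\dots,n'$ and $A_i,B_i,C_i$ for $0\le i<m$. By Bertrand's postulate there is a prime $M$ such that $R=q^{n'}/M$ lies in $[n^5,3n^5]$. For large $n$ we have $M>\max\{t,2\}$.

**Solutions of a random modular equation are well spread.** Draw $z$ uniformly from $\mathbb F_M^{n'}$, and let

$$S(z)=\{u\in\Gamma^{n'}\setminus\{0\}:z^\top u=0\bmod M\}.$$

Each nonzero $u$ lies in $S(z)$ with probability $1/M$. These events are independent for two vectors that are not proportional modulo $M$. A nonzero $u$ is proportional to at most two nonzero members of $\Gamma^{n'}$, itself included, because one nonzero coordinate determines the multiple.

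Let $f$ be one of the functions $1$, $u_i$, $u_iu_j$, and let $\bar f$ be its average on $\Gamma^{n'}$. Since $0\le f\le4$, the sum $\sum_{u\in S(z)}f(u)$ has mean $R\bar f-f(0)/M$ and variance at most $32R$. By Chebyshev's inequality and a union bound, with probability $1-O(n^{-1/2})$ all these sums are within $Rn^{-5/4}$ of their means. Call such $z$ *good*.

For good $z$, let $\Sigma$ be the covariance matrix of the uniform distribution on $S(z)$. Its entries are within $O(n^{-5/4})$ of those of $I$ when $q=2$, and of $\frac23I$ when $q=3$. For large $n$ it follows that

$$\|\Sigma v\|_\infty\ge\tfrac12\|v\|_\infty\qquad\text{for all }v\in\mathbb R^{n'}.\tag{5}$$

Multiplying $z$ by a nonzero scalar does not change $S(z)$. Hence at least half of the $M^{n'-1}$ vectors with $z_1=t$ are good.

**The set $\Omega$.** For each good $z$ with $z_1=t$, let $\omega_1,\dots,\omega_{n'}\in\{0,\dots,M-1\}$ represent $z$. Set

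$$\omega_0=-t,\qquad\omega_{A_i}=\omega_{B_i}=2^{i-1}M,\qquad\omega_{C_i}=-2^{i-1}M.$$

Let $\Omega$ be a maximal subset of these vectors with pairwise distances greater than $2t$. Then $|\Omega|\ge\frac12(M/(4t+1))^{n'-1}$. Since $n'=n-O(\log n)$ and $\log M=n\log q-O(\log n)$, claim 1 follows.

**The distribution $\nu_\omega$.** For $u\in S(z)$, the sum $\sum_{j=1}^{n'}\omega_ju_j$ is $M$ times an integer in $[0,2n]$. Extend $u$ to $D$ by setting $u_{C_i}$ to twice the $i$th binary digit of that integer, and the other new coordinates to zero. Call the result a *long tie*.

A *short tie* is twice the indicator vector of one of the $3m+1$ sets

$$\emptyset,\quad\{0,1\},\quad\{A_i,C_i\},\quad\{B_i,C_i\},\quad\{A_i,B_i,C_{i+1}\},$$

where $i<m-1$ in the last case. Every tie $u$ satisfies $\omega^\top u=0$. Let $\nu_\omega$ be the equal mixture of a uniform long tie and a uniform short tie. This proves claim 2.

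**Recovering the direction.** Define $\psi(v)=-2v_{C_0}/M$, so that $\psi(\omega)=1$ for all $\omega\in\Omega$. Replacing $v$ with $v-\psi(v)\omega$ leaves $E=\mathbb E_{\nu_\omega}|a+v^\top u|$ unchanged. We may therefore assume $v_{C_0}=0$, and must show $\|v\|_\infty\le n^2E$.

Each short tie has probability at least $1/(6m+2)$. The zero vector is one of them, so $|a|=O(m)E$, and then $|v^\top u|=O(m)E$ for every short tie. Combining the last three kinds gives $|v_{C_{i+1}}-2v_{C_i}|=O(m)E$. By induction, $|v_{C_i}|=O(2^im)E$. The same bound holds for $v_{A_i}$ and $v_{B_i}$. In particular $\sum_i|v_{C_i}|=O(nm)E$.

Let $v'=(v_1,\dots,v_{n'})$, and let $u$ be uniform on $S(z)$. The long ties now give $\mathbb E|a+v'^\top u|=O(nm)E$. For each $j$,

$$|(\Sigma v')_j|=\big|\mathbb E[(a+v'^\top u)(u_j-\mathbb Eu_j)]\big|\le2\,\mathbb E|a+v'^\top u|.$$

By (5), $\|v'\|_\infty=O(nm)E$. The short tie for $\{0,1\}$ gives the same bound on $v_0$. Since $m=O(\log n)$, claim 3 holds for large $n$. □

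## E CONSTRUCTION OF THE HARD PROBLEMS

Throughout this section, $p$ is sufficiently large in terms of $k,\kappa,\gamma$. Addition of classes is modulo $k$.

### E.1 PARAMETERS AND ROLES OF THE LFS

Choose $\delta>0$ with $\delta\le\kappa/2$ and $\delta\log k\le\gamma/4$. Choose an integer $J$ such that $\lambda=1/J$ satisfies

$$\lambda\le\min\Big\{\frac{\kappa\delta}{2(k+1)},\frac\gamma{12}\Big\}.$$

For a constant $c\in(0,\lambda^2]$, put

$$d=\lfloor\lambda^2p\rfloor,\quad\pi=(1-\lambda)^d,\quad r=\lfloor cp\rfloor,\quad\sigma=e^{-cp},\quad K=2^{r+1}\sum_{i\le r}\binom pik^i.$$

We have $\pi\le e^{1-\lambda^3p}$ and $\log K\le(c\log(2k)+h(c))p+\log2$. We can thus fix $c$ so small that

$$p^2K\pi/\sigma\to0\quad\text{as }p\to\infty.\tag{6}$$

For $0\le i\le J$, let $\beta_i=b_{\min}+(i/J)(b_{\max}-b_{\min})$. Place each LF $j$ in one *group* $i$ with $|b_j-\beta_i|\le\lambda$. The largest group has at least $\lambda p/2$ members. Assign disjoint roles as follows.

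- **Guards.** From the largest group take a set $G_+$ of size $r+1+2k$ and a set $G_-$ of size $r+1$. Split them so that every member of $G_+$ is at least as accurate as every member of $G_-$.
- **Pairs.** From the same group take $d+1$ ordered pairs of LFs.
- **Balancers.** Take one further LF from each nonempty group.

These roles use at most $4\lambda^2p+O(1)\le\lambda p/3+O(1)$ members of the largest group, so they fit. Let $D$ consist of pair $d+1$ and all LFs without a role. Its size satisfies $n\ge(1-5\lambda^2)p$. Within $D$, call the first and second members of pair $d+1$ coordinates $1$ and $0$, respectively.

Put $t_i=3^{i-1}p$ and apply Lemma D.1 with $t=t_{d+1}$, which is at most $2^{n/2}$. Extend each $\omega\in\Omega$ to a weight vector as follows. Pair $i\le d$ has weights $(t_i,-t_i)$, as pair $d+1$ already does. Guards and class biases have weight zero. Each balancer has the weight that makes its group's weights sum to zero.

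Let $\phi$ be the weight vector equal to $1$ on $G_+$, to $-1$ on $G_-$, and to zero elsewhere. Call a labeled pattern $(x,y)$ *decided* if $s_y^\phi(x)>s_\ell^\phi(x)$ for all $\ell\ne y$.

### E.2 PROOF STEP: THE RELAY

Draw $(Y,U,V)$ from a maximizer in (3). For each group $i$, use an independent coin to set $W_i=U$ with probability $i/J$ and $W_i=V$ otherwise. Then $\Pr(W_i=Y)=\beta_i$. Every LF in group $i$ votes $W_i$, apart from two exceptions that use fresh randomness.

1. A uniformly random ordered list of $2k$ distinct members of $G_+$ votes $1,1,2,2,\dots,k,k$.
2. Pairs $1,\dots,d$ are visited in order. A visited pair *speaks* with probability $k\lambda$, meaning that it draws a uniform class $S$ and votes $(S,S+1)$. The visits stop as soon as a pair speaks with $S=Y$. If this never happens, pair $d+1$ speaks with $S=Y$.

Call the resulting law $\eta^{\rm rel}$. It does not depend on $\omega$. Whatever the label, each visit stops the process with probability $\lambda$, so pair $d+1$ speaks with probability $\pi$.

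**Lemma E.1.** *The law $\eta^{\rm rel}$ has class frequencies $w$ and satisfies the following.*

1. *The accuracy of each LF $j$ is within $(k+1)\lambda$ of $b_j$.*
2. *On its support, every class has score 2 under $\phi$.*
3. *$L(\omega,\eta^{\rm rel})\le ke^{-p}$ for every $\omega\in\Omega$.*
4. *For every $\theta$, with weights $\theta_1,\theta_0$ on pair $d+1$,*

$$L(\theta,\eta^{\rm rel})\ge H_0-\pi(|\theta_0|+|\theta_1|).$$

*Proof.* An LF falls under an exception with probability at most $\max\{k\lambda,\pi,2k/|G_+|\}=k\lambda$. This gives claim 1. For claim 2, the $2k$ listed guards give each class score 2. The other $r+1$ members of $G_+$ cancel $G_-$.

For claim 3, the weights $\omega$ sum to zero on each group and on each pair, and they vanish on guards. So only speaking pairs contribute to the scores. The last pair to speak, say pair $i$, votes $(Y,Y+1)$. The label therefore leads every other class by at least $t_i-2\sum_{i'<i}t_{i'}=p$.

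For claim 4, draw $Y'$ from the conditional law of $Y$ given $(U,V)$, conditionally independently of everything else. By Gibbs' inequality,

$$\mathbb E[\log Z^\theta(X)-s^\theta_{Y'}(X)]\ge H(Y'\mid X)\ge H(Y'\mid X,U,V)=H_0 .$$

As $Y$ and $Y'$ have the same law, the class biases cancel in $\mathbb E[s_Y^\theta-s_{Y'}^\theta]$. Hence

$$L(\theta,\eta^{\rm rel})\ge H_0-\sum_j\theta_j\big(\Pr(X_j=Y)-\Pr(X_j=Y')\big),$$

where the sum is over all LFs.

Let $\mathcal E_j$ be the event that LF $j$ falls under an exception. This event is independent of $(Y,Y',W_0,\dots,W_J)$. For instance, pair $i\le d$ speaks with conditional probability $k\lambda(1-\lambda)^{i-1}$ whatever those variables are.

Outside $\mathcal E_j$, the LF votes some $W_i$. Since $(W_i,Y)$ and $(W_i,Y')$ have the same law, this case contributes nothing to the difference of probabilities. On $\mathcal E_j$, an LF outside pair $d+1$ casts a uniform vote independent of $(Y,Y')$, which again contributes nothing. Each member of pair $d+1$ contributes at most $\pi$ in absolute value. □

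### E.3 PROOF STEP: THE LOCK

Draw $u\sim\nu_\omega$. An LF $j\in D$ votes class $1$, $2$ or $3$ according as $u_j$ is $2$, $0$ or $1$. A fixed set of $k$ members of $G_+$ votes 1, and all remaining LFs vote 2. The label is uniform on $\{1,2\}$ and independent of the votes. Call this law $\eta_\omega^{\rm lock}$.

**Lemma E.2.** *As $B\to\infty$, $L(\omega+B\phi,\eta_\omega^{\rm lock})\to\log2$. Moreover, every $\theta$ satisfies*

$$\|\theta_D-\psi(\theta_D)\omega_D\|_\infty\le2p^2L(\theta,\eta^{\rm lock}_\omega),$$

*where the subscript $D$ denotes restriction to $D$.*

*Proof.* For $j\in D$ we have $\mathbf 1(x_j=1)-\mathbf 1(x_j=2)=u_j-1$. All other votes are fixed. Thus $s_1^\theta-s_2^\theta=a+\theta_D^\top u$ for a number $a$ that does not depend on $u$. The loss on a pattern, averaged over the two labels, is

$$\log Z^\theta-\tfrac12(s_1^\theta+s_2^\theta)\ge\tfrac12|s_1^\theta-s_2^\theta|.$$

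Claim 3 of Lemma D.1 gives the inequality.

Under $\omega$, the guards have weight zero and all LF weights sum to zero. Hence $s_1^\omega-s_2^\omega=\omega_D^\top u=0$. Under $\phi$, classes 1 and 2 have score $k$ and all others have score zero. The prediction of $\omega+B\phi$ therefore tends to the uniform distribution on $\{1,2\}$. □

### E.4 PROOF STEP: THE MASK

Say that two signed measures on labeled patterns *agree to order $r$* if they give the same integral to every function of the label and at most $r$ votes.

**Lemma E.3.** *There is a law $\mu^0$ such that, for every $\omega$, some law $\mu_\omega$ agrees with $\mu^0$ to order $r$, and $\mu_\omega-\eta_\omega^{\rm lock}/K$ is a nonnegative measure supported on decided labeled patterns.*

*Proof.* Let $x^\emptyset$ denote the guards' votes in the lock. Let $G_1$ consist of $r+1$ members of $G_+$ that vote 2 there, and put $G_2=G_-$. For a subset $S$ of $G_1$ or $G_2$, let $x^S$ be obtained by switching the votes in $S$ from 2 to 1.

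Define $\mu^0$ as follows. The label $y$ is uniform on $\{1,2\}$. The guards vote $x^S$ for a uniformly random nonempty $S\subseteq G_y$. All other votes are independent and uniform. Under $\phi$, class $y$ has score $k+|S|$, class $3-y$ has score $k-|S|$, and the rest have score zero. So $\mu^0$ is supported on decided labeled patterns.

Consider the density of the non-guard votes under $\eta_\omega^{\rm lock}$, relative to the uniform distribution. Expand it in the characters of the corresponding power of $\mathbb Z/k\mathbb Z$. Let $f$ be the part involving at most $r$ coordinates. This function is real. Every coefficient has modulus at most 1, so $|f|\le\sum_{i\le r}\binom pik^i$. Define a signed measure

$$\xi=(2^{r+1}-1)(-1)^{|S|+1}f\cdot\mu^0 ,$$

which satisfies $|\xi|\le K\mu^0$.

We claim that $\xi$ and $\eta_\omega^{\rm lock}$ agree to order $r$. By linearity it suffices to test $\mathbf 1(y=\ell)g_1g_2$ with $\ell\in\{1,2\}$. Here $g_1$ depends on at most $r$ guard votes and $g_2$ on at most $r$ other votes. By orthogonality, the uniform average of $fg_2$ equals the mean of $g_2$ under the lock. Also, $g_1$ ignores some member of $G_\ell$, so $\sum_{S\subseteq G_\ell}(-1)^{|S|}g_1(x^S)=0$. Equivalently,

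$$\sum_{\emptyset\ne S\subseteq G_\ell}(-1)^{|S|+1}g_1(x^S)=g_1(x^\emptyset).$$

Multiplying these two identities proves the claim.

Now take $\mu_\omega=(\mu^0-\xi/K)+\eta_\omega^{\rm lock}/K$. The term in parentheses is nonnegative and supported on decided labeled patterns. By the claim, $\mu_\omega$ agrees with $\mu^0$ to order $r$, and in particular has total mass 1. □

### E.5 PROOF STEP: RESTORING THE ACCURACIES

**Lemma E.4.** *There is a law $\eta^{\rm fix}$, independent of $\omega$ and supported on decided labeled patterns, such that for every $\omega$,*

$$\eta_\omega:=(1-\delta-\sigma)\,\eta^{\rm rel}+\sigma\mu_\omega+\delta\,\eta^{\rm fix}\in P.\tag{7}$$

*Proof.* Since $r\ge1$, each $\mu_\omega$ has the accuracies $b^0$ and class frequencies $w^0$ of $\mu^0$. Let $b^{\rm rel}$ be the accuracies in the relay. We need $\eta^{\rm fix}$ to have accuracies and class frequencies

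$$a=\frac{b-(1-\delta-\sigma)b^{\rm rel}-\sigma b^0}{\delta},\qquad w'=w+\frac\sigma\delta(w-w^0).$$

By (1), $w'$ is a probability vector for large $p$. By Lemma E.1,

$$|a_j-b_j|\le\frac{(k+1)\lambda+\sigma}{\delta}\le\kappa,$$

so $a_j\in[0,1]$.

Regard $\phi$ as a vector indexed by the LFs. Its inner product with the accuracies of any law is the expected score of the label. Thus $\phi^\top b^{\rm rel}=2$ and $\phi^\top b^0\le p$. The ordering of the guards gives $\phi^\top b\ge2kb_{\min}\ge2+2k\kappa$. Since $\delta\le\kappa/2$,

$$\phi^\top a\ge\frac{2k\kappa-\sigma p}{\delta}\ge k+2 .$$

We select a random set of LFs by systematic sampling [Madow, 1949]. Lay half-open intervals of lengths $a_j$, for $j\in G_+$, end to end. Select those that meet a uniformly shifted copy of $\mathbb Z$. Each $j$ is selected with probability $a_j$, and the number selected differs from $\sum_{j\in G_+}a_j$ by less than 1. Do the same separately for $G_-$ and for the non-guards.

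Independently draw $Y\sim w'$. Selected LFs vote $Y$ and the others vote $Y+1$. This law has the required accuracies and class frequencies. It always has $s_Y^\phi>\phi^\top a-2\ge k$. The class $Y+1$ has score $2k-s_Y^\phi<k$, and all other classes have score zero. Every labeled pattern in its support is therefore decided. □

### E.6 PROOF OF THEOREM 6.1

We verify the four properties for the problems in Equation 7.

**Property 1.** Recall that $(1-5\lambda^2)p\le n\le p$ and $t=3^dp$. Lemma D.1 gives

$$\log|\Omega|\ge(1-10\lambda^2)p^2\log q-\lambda^2p^2\log3-O(p\log p)\ge(1-12\lambda^2)p^2\log q.$$

This suffices because $12\lambda^2\le\gamma$.

**Property 2.** Use the weights $\omega+B\phi$ and let $B\to\infty$. The loss tends to zero on every decided labeled pattern. On the relay, adding $B\phi$ does not change the prediction. The lock enters $\eta_\omega$ with mass $\sigma/K$. Lemmas E.1 to E.4 give

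$$L^*(\eta_\omega)\le ke^{-p}+(\sigma/K)\log2\le e^{-cp}.$$

**Property 3.** Suppose $L(\theta,\eta_\omega)\le H_0-\gamma$. Since log loss is nonnegative,

$$(1-\delta-\sigma)L(\theta,\eta^{\rm rel})+\frac\sigma KL(\theta,\eta_\omega^{\rm lock})\le H_0-\gamma\le\log k.\tag{8}$$

Because $(\delta+\sigma)H_0\le\gamma/2$, Equation 8 forces $L(\theta,\eta^{\rm rel})\le H_0-\gamma/2$. By claim 4 of Lemma E.1,

$$\max\{|\theta_0|,|\theta_1|\}\ge\frac{\gamma}{4\pi}.$$

Equation 8 also bounds the loss on the lock. Writing $\zeta=\psi(\theta_D)$, Lemma E.2 gives

$$\|\theta_D-\zeta\omega_D\|_\infty\le\rho,\qquad\text{where }\rho=\frac{2p^2K\log k}{\sigma}.$$

Since $|\omega_0|=|\omega_1|=t$, the last two bounds imply $|\zeta|t\ge\gamma/(4\pi)-\rho$. By (6), $\pi\rho\to0$, so $|\zeta|t\ge\rho$ for large $p$. Hence $\zeta\ne0$ and

$$\Big\|\frac{\theta_D}{\psi(\theta_D)}-\omega_D\Big\|_\infty\le t.$$

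The vector $\theta_D/\psi(\theta_D)$ does not depend on $\omega$. Distinct members of $\Omega$ are more than $2t$ apart on $D$, so at most one of them satisfies this inequality.

**Property 4.** In Equation 7, only $\mu_\omega$ depends on $\omega$. By Lemma E.3 it agrees with $\mu^0$ to order $r=\lfloor cp\rfloor$. □
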